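# Rapidly Oscillating Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For oscillations of a fixed magnitude $\varepsilon$, the relative frequencies of a stationary data stream obey the same upcrossing inequalities as martingales. We determine what happens when all magnitudes are considered at once. The averages of every integrable stationary process almost surely make $o(\varepsilon^{-1}\ln\ln\varepsilon^{-1})$ upcrossings, uniformly in the level crossed. We construct binary streams showing that no smaller rate is valid. Frequencies can therefore exceed the rate $1/\varepsilon$, which no nonnegative martingale does. In the ergodic case, only coboundaries can sustain the rate $1/\varepsilon$ around the mean for all small $\varepsilon$. We apply these results to minimum description length and to the number of times a frequentist changes her mind.

## 1 Introduction

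An observer of a data stream can summarize it by a posterior probability or by a relative frequency. The first is a martingale. The second, for a stationary stream, is an ergodic average. The oscillations of the two are controlled by parallel results: Doob's Upcrossing Inequality corresponds to an inequality of Bishop [Bis68], and Dubins' Inequality to one of Ivanov [Iva96]. All four concern a single interval $[c-\varepsilon,c+\varepsilon]$, and they allow an expected number of upcrossings of order $1/\varepsilon$.

Leike and Hutter [LH14] asked for *uniform* rates, which hold on one data stream for all magnitudes simultaneously. For every decreasing $f$ with small sum, they constructed a martingale that with high probability crosses $[1-f(m),1+f(m)]$ upwards $m$ times for every $m$. Here we ask whether the parallel between martingales and frequencies extends to uniform rates. It does not.

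In Section 4 we construct stationary binary streams whose number of upcrossings exceeds any prescribed rate that is $o(\varepsilon^{-1}\ln\ln\varepsilon^{-1})$, almost surely and for arbitrarily small $\varepsilon$. Such streams exist in every nonatomic ergodic system. Section 5 contains the matching upper bound, for all integrable stationary processes. It rests on an exponential inequality in which the level $c$ may be chosen after seeing the data. For bounded processes this lowers the expected number of upcrossings at the worst level from $O(\varepsilon^{-1}\ln\varepsilon^{-1})$, which Ivanov's Inequality gives by a union bound, to $O(\varepsilon^{-1})$. In Section 6 we compute the limit in mean of $\varepsilon$ times the number of upcrossings around the mean. It vanishes unless the process is a coboundary.

We give two applications. Section 7 concerns minimum description length (MDL) with two Bernoulli models. Section 8 concerns the mind changes studied by Davis [Dav13] and by Leike and Hutter for posterior probabilities. We show that a frequentist also changes her mind by $\alpha$ only $O(1/\alpha)$ times in expectation. General fluctuation bounds [Kac96, JKRW98] do not go below order $1/\alpha^2$.

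The closest earlier work on shrinking magnitudes that we know of is by Catuogno and Ferrando [CF01], who study the number of jumps of ergodic averages, and by Assani, Buczolich and Mauldin [ABM05]. The latter show that $n^{-1}\#\{t: Y_t/t>1/n\}$ can be unbounded in $n$ for an integrable stationary process $(Y_t)$. Our construction shares their idea of letting the bad scale depend on the starting point. Their phenomenon requires unbounded processes, while ours occurs for binary ones. Our upper bound uses comparison with dyadic martingales, as in [JKRW98], and chaining over the level, as in Barlow and Yor's work on local times [BY82].

## 2 Stationary Processes and Averages

Let $T$ be an invertible measure-preserving map of a standard probability space $(\Omega,\mathcal F,P)$. A *stationary process* is a sequence $Y_t=Y_0\circ T^t$, $t\in\mathbb Z$. This covers every stationary measure on infinite strings. We assume that $Y_0$ is integrable and define
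$$S_t:=Y_1+\dots+Y_t,\qquad X_t:=S_t/t .$$
The averages $X_t$ converge almost surely to a $T$-invariant limit $\mu$, which equals $\mathbb E[Y_0]$ if $T$ is ergodic. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

For an interval $J$ of integers, such as $(s,t]=\{s+1,\dots,t\}$, let $S^c(J):=\sum_{i\in J}(Y_i-c)$. Define
$$Y^*:=\sup_{J\ni 1}\frac1{|J|}\sum_{i\in J}|Y_i| .$$
The maximal ergodic theorem for $T$ and $T^{-1}$ gives
$$P[Y^*>\lambda]\le 2\,\mathbb E|Y_0|/\lambda. \tag{1}$$

We also use the standard density of bounded coboundaries. For every $\delta>0$ there are stationary processes $H$ and $Y'$ with $H$ bounded, $\mathbb E|Y_0'|\le\delta$, and $Y_t=\mu+H_t-H_{t-1}+Y'_t$. The averages $X'_t$ of $Y'$ then satisfy
$$|X_t-\mu-X'_t|\le\varepsilon/2\qquad\text{for } t\ge 4\|H\|_\infty/\varepsilon. \tag{2}$$

## 3 Upcrossings

For $a<b$, let $U(a,b)$ be the supremum of all $k$ for which there are times $s_1<t_1<\dots<s_k<t_k$ with $X_{s_i}\le a$ and $X_{t_i}\ge b$. We write $U_n(a,b)$ if only times up to $n$ are allowed. Define
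$$U^*(\varepsilon):=\sup_{c\in\mathbb R}U(c-\varepsilon,c+\varepsilon),\qquad r(\varepsilon):=\frac{\ln\ln(1/\varepsilon)}{\varepsilon}.$$
We use the same notation for the upcrossings of other processes.

**Theorem 1 (Bishop's Inequality [Bis68]).** $(b-a)\,\mathbb E[U(a,b)]\le\mathbb E[\max\{Y_0-a,0\}]$.

**Theorem 2 (Ivanov's Inequality [Iva96, CE97]).** If $Y_0\ge0$ and $0<a<b$, then the probability that $(X_t)$ makes $k$ downcrossings of $[a,b]$ is at most $(a/b)^k$.

The benchmark for martingales comes from Brownian motion.

**Theorem 3 (Brownian upcrossings [CLPT81]; see also [Kho94]).** Almost surely, for Brownian motion on any bounded time interval, $2\eta\,U(x,x+\eta)$ converges to the local time at $x$ as $\eta\to0$, uniformly in $x$. In particular $\sup_{\varepsilon>0}\varepsilon U^*(\varepsilon)<\infty$.

A nonnegative martingale can be embedded in a Brownian motion stopped at $0$ (compare [Bar83]). Hence it almost surely satisfies $U^*(\varepsilon)=O(1/\varepsilon)$. We do not use the almost sure upper bound of [LH14], whose proof takes the upcrossings to occur in order of decreasing magnitude.

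## 4 Rapidly Oscillating Frequencies

**Theorem 4 (A rapidly oscillating frequency).** Let $T$ be ergodic and $P$ nonatomic. Let $0<p<1$, and let $\rho$ be a positive function with $\rho(\varepsilon)=o(r(\varepsilon))$ as $\varepsilon\to0$. There is an event $B$ with $P(B)=p$ such that the binary stream $Y_t=\mathbf 1_B\circ T^t$ satisfies
$$\limsup_{\varepsilon\to0}\frac{U(p-\varepsilon,p+\varepsilon)}{\rho(\varepsilon)}=\infty\quad\text{almost surely.}$$
Such events are residual among the events of probability $p$, in the metric $P(B\triangle B')$.

Taking $T$ to be a Bernoulli shift gives mixing examples. Taking an irrational rotation gives examples of zero entropy.

The idea is to make $S_t-pt$ follow a zigzag whose period varies from place to place. Seen from a starting point, teeth of height about $\varepsilon 2^m$ at distance about $2^m$ produce upcrossings of magnitude $\varepsilon$. We arrange the periods so that most starting points have their own $\varepsilon$ for which many distances contribute.

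**Lemma 5 (Zigzag).** Let $k\ge1$, $d:=4^k$ and $D:=2^d$. There are a $1$-Lipschitz function $F:[0,D]\to\mathbb R$ with $F(0)=F(D)=0$ and a set $\mathcal Z\subseteq\{0,\dots,D-1\}$ with $|\mathcal Z|\ge(1-32/k)D$ such that the following holds. For every $z\in\mathcal Z$ there are an integer $\tau\in[k/16,d)$, an integer $n\ge k2^{\tau-7}$, and points $z+1\le y_1<\dots<y_{2n}\le D$ in $2^{-d-1}\mathbb Z$ such that
$$(-1)^l\big(F(y_l)-F(x)\big)\ge\max\{2^{-\tau-4}(y_l-x),\,2^{-d}\}\tag{3}$$
for all $l$ and all $x\in[z,z+1)$.

*Proof.* Write $z=\sum_{m<d}z_m2^m$ in binary and define
$$\tau(z):=\sum_{i=0}^{2k-1}2^i z_{2^i}\;<\;d.$$
Let $w$ be the $1$-periodic function that linearly interpolates $w(0)=0$, $w(\frac14)=-\frac14$, $w(\frac34)=\frac14$, $w(1)=0$. Set
$$F(z+u):=2^{-\tau(z)}\,w(2^{\tau(z)}u),\qquad 0\le u\le1.$$
On the cell $[z,z+1]$ the function $F$ has $2^{\tau(z)}$ periods. Each consists of a trough followed by a peak, both of size $2^{-\tau(z)-2}$ and located in $2^{-d-1}\mathbb Z$.

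For odd $i<2k$ let $J_i:=(2^i,\,3\cdot2^{i-1}]$. Call $i$ *active* for $z$ if $z_{2^{i-1}}=z_{2^i}=1$ and $z_m=0$ for at least half of the $m\in J_i$. Let $\mathcal Z$ be the set of $z$ with at least $k/16$ active indices.

*Claim 1: $|\mathcal Z|\ge(1-32/k)D$.* For uniformly random $z$, the $k$ events "$i$ is active" depend on disjoint sets of digits, and each has probability at least $1/8$. The claim follows from Chebyshev's inequality.

Fix $z\in\mathcal Z$ and let $\tau:=\tau(z)$, so that $\tau\ge k/16$. Let $i$ be active and let $m\in J_i$ with $z_m=0$. Consider the block of the $2^m$ cells $z'$ with $z'_m=1$ and $z'_l=z_l$ for $l>m$. This block lies to the right of cell $z$, and all its points are within distance $2^{m+1}$ of any $x\in[z,z+1)$. The blocks for different $m$ are disjoint.

*Claim 2: The block contains $2^{\tau-i-1}$ periods whose troughs and peaks satisfy (3).* Let $\bar\tau:=\tau\bmod 2^{i+1}$. On the block the digits in positions $1,2,4,\dots,2^i$ are free, and those in positions $2^{i+1},2^{i+2},\dots$ agree with $z$. So $\tau(z')$ takes each integer value in $[\tau-\bar\tau,\ \tau-\bar\tau+2^{i+1})$ exactly $2^{m-i-1}$ times.

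Since $i$ is active, $\bar\tau\ge3\cdot2^{i-1}\ge m$, so $\tau-m$ is one of these values. The cells with $\tau(z')=\tau-m$ contain $2^{m-i-1}2^{\tau-m}$ periods in total. At their troughs and peaks $|F(y)|=2^{m-\tau-2}$, whereas $|F(x)|\le2^{-\tau-2}$. Hence $F(y)-F(x)$ has the sign of $F(y)$ and absolute value at least $2^{m-\tau-3}$. This gives (3), because $y-x\le2^{m+1}$, $m\ge3$ and $\tau<d$.

Each active $i$ provides at least $2^{i-2}$ values of $m$, and hence at least $2^{\tau-3}$ periods. Summing over the active indices gives $n\ge k2^{\tau-7}$. ∎

*Proof of Theorem 4.* The events of probability $p$, modulo null sets, form a complete metric space. Let $E_n(B)$ be the event that $U(p-\varepsilon,p+\varepsilon)>n\rho(\varepsilon)$ for some rational $\varepsilon<1/n$, and let
$$\mathcal O_n:=\{B: P(E_n(B))>1-1/n\}.$$
The event $E_n(B)$ is an increasing union of events determined by finitely many $Y_t$, so $\mathcal O_n$ is open. The events $E_n(B)$ decrease in $n$. If $B\in\bigcap_n\mathcal O_n$, they therefore all have probability one. By Baire's theorem it suffices to show that $\mathcal O_n$ is dense.

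Fix $B$ and a rational $0<\delta<\min\{p,1-p,1/(2n)\}$. Choose $\ell\ge1/\delta$ with $\mathbb E|S_\ell-p\ell|\le\delta\ell$. Apply Lemma 5 with a large $k$. Let $\sigma$ be a multiple of $\ell2^{d+1}$ with $\delta\sigma2^{-d}\ge4\ell$, and let $N:=\sigma D$. The function
$$\gamma(t):=pt+\delta\sigma F(t/\sigma),\qquad 0\le t\le N,$$
has slopes in $[0,1]$.

*Claim 3: There are an event $B'$ with $P(B')=p$ and $P(B\triangle B')\le4\delta$, and an event $\Delta$ with $\Delta,\dots,T^{N-1}\Delta$ disjoint and $NP(\Delta)\ge1-\delta$, such that the sums $S'_t$ of the stream of $B'$ satisfy $|S'_t-\gamma(t)|\le\ell$ on $\Delta$ for $0\le t\le N$.*

By Rokhlin's lemma there is $\Delta_0$ whose images $T^t\Delta_0$, $0\le t<N+\ell$, are disjoint and cover probability at least $1-\delta/2$. Since $\ell/N\le\delta/2$, we have $NP(\Delta_0)\ge1-\delta$. Averaging over $0\le i<\ell$, we find $\Delta=T^i\Delta_0$ with
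$$\sum_{0\le j<N/\ell}\ \int_{T^{j\ell}\Delta}|S_\ell-p\ell|\,dP\le\delta .$$

For $\omega\in\Delta$, cut the word $Y_1(\omega)\dots Y_N(\omega)$ into blocks of length $\ell$. Flip as few symbols as possible, from left to right, so that block $j$ contains exactly $\lfloor\gamma((j+1)\ell)\rfloor-\lfloor\gamma(j\ell)\rfloor$ ones. This number lies in $[0,\ell]$ and is within $2\delta\ell$ of $p\ell$. The flips define $B'$ on the tower $\bigcup_{t=1}^NT^t\Delta$ and change a set of probability at most $3\delta$. At multiples of $\ell$ the sums $S'_t$ differ from $\gamma(t)$ by less than $1$, so they differ by at most $\ell$ everywhere.

The complement of the tower has probability $q\in[\ell P(\Delta),\delta]$. To obtain $P(B')=p$ we must choose in it a subset of probability
$$p-\lfloor pN\rfloor P(\Delta)\in[pq,\ pq+P(\Delta)].$$
This is possible because $(1-p)\ell\ge1$ and $P$ is nonatomic.

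*Claim 4: $B'\in\mathcal O_n$ for large $k$.* Consider the starting points $T^s\omega$ with $\omega\in\Delta$, $0\le s<N$ and $\lfloor s/\sigma\rfloor\in\mathcal Z$. They have total probability at least $(1-32/k)(1-\delta)$, which exceeds $1-1/n$ for large $k$.

Let $x:=s/\sigma$, and take $\tau$ and the points $y_l$ from Lemma 5. At the integer time $t=\sigma(y_l-x)$, Claim 3 gives
$$\big|S'_t(T^s\omega)-pt-\delta\sigma(F(y_l)-F(x))\big|\le2\ell\le\tfrac12\delta\sigma2^{-d}.$$
By (3), the frequency at this time satisfies $(-1)^l(S'_t/t-p)\ge\varepsilon:=\delta2^{-\tau-5}$. Therefore
$$U(p-\varepsilon,p+\varepsilon)\ge k2^{\tau-7}=2^{-12}\delta k/\varepsilon .$$
Since $k/16\le\tau<4^k$, we have $\varepsilon\le2^{-k/16}$, and $\ln\ln(1/\varepsilon)\le2k$ for large $k$. The number of upcrossings is thus at least $2^{-13}\delta\,r(\varepsilon)$. For large $k$ this exceeds $n\rho(\varepsilon)$, and $\varepsilon<1/n$.

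As $\delta$ can be arbitrarily small, $\mathcal O_n$ is dense. ∎

In particular, $\sup_\varepsilon\varepsilon U(p-\varepsilon,p+\varepsilon)$ can be infinite almost surely. So there is no maximal version of Bishop's Inequality over the magnitude, even for indicator functions.

## 5 Upper Bounds for Averages

For a bounded process and a single level, the bound $O(r(\varepsilon))$ follows from Theorem 2 and the Borel–Cantelli lemma. The next theorem lets us treat all levels at once, as well as unbounded processes.

**Theorem 6 (Upcrossings at the worst level).** For every stationary process and all $\varepsilon,\lambda,k>0$,
$$P[U^*(\varepsilon)\ge k,\ Y^*\le\lambda]\le Ce^{-\varepsilon k/(C\lambda)} .$$
In particular, if $|Y_0|\le1$, then $\mathbb E[U^*(\varepsilon)]\le C/\varepsilon$.

The proof also bounds a second quantity, which we need in Section 8. Call an interval *$(c,b)$-mixed* if it contains intervals $J_+$ and $J_-$, possibly overlapping, with $S^c(J_+)>b$ and $S^c(J_-)<-b$. Let $W(\varepsilon)$ be the supremum over $c\in[-1,1]$ of the number of disjoint intervals $(s,t]$, $s\ge0$, that are $(c,\varepsilon t)$-mixed. We will show that
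$$P[W(\varepsilon)\ge k,\ Y^*\le1]\le Ce^{-\varepsilon k/C}. \tag{4}$$

*Proof.* By scaling assume $\lambda=1$, and let $k$ be an integer. By monotone convergence it suffices to count up to time $2^{n-3}$, with constants independent of $n$.

For an interval $I$ and $a>0$ define
$$V^c_a(I):=\max_{\theta\in\{0,1\}^I}\Big(\sum_{i\in I}\theta_i(Y_i-c)-a\,\mathrm{sw}(\theta)\Big),$$
where $\mathrm{sw}(\theta)$ counts the adjacent pairs in $I$ on which $\theta$ differs. This is the best profit in hindsight of a trader who pays $a$ per transaction. Functionals of this kind occur in Bishop's proof and, as truncated variation, in [Łoc08]. Clearly
$$0\le V_a^c(I)\le\sum_{i\in I}|Y_i-c|,\qquad |V_a^c(I)-V_a^{c'}(I)|\le|c-c'|\,|I|. \tag{5}$$

*Claim 1: If $I$ has halves $I',I''$ and contains $m$ disjoint $(c,4a)$-mixed intervals, then $V_a^c(I')+V_a^c(I'')\ge V_{2a}^c(I)+am$.*

Let $\theta$ attain $V_{2a}^c(I)$. It cannot vanish on a whole mixed interval: setting it to $1$ on $J_+$ would gain more than $4a$ and add at most two switches. Using $J_-$, it cannot be identically $1$ there either. Thus $\mathrm{sw}(\theta)\ge m$. Restricting $\theta$ to $I'$ and $I''$ proves the claim.

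Now let $\eta:=\varepsilon/64$. Let $\xi$ be uniform on $\{0,\dots,2^n-1\}$ and independent of $Y$. With $\xi_j:=\xi\bmod2^j$, define the random dyadic intervals
$$I_j:=(-\xi_j,\ 2^j-\xi_j],\qquad 0\le j\le n.$$
They all contain $1$, and $I_{j-1}$ is a half of $I_j$. Let $M_j$ be the average of $Y$ over $I_j$. Let $m_j(c)$ be the largest number of disjoint $(c,\eta2^{j+1})$-mixed intervals in $I_j$. Define
$$R:=\sup_{|c|\le1}\sum_{j=1}^nm_j(c),$$
and let $R'$ be the value of $U^*(\eta)$ for the sequence $M_0,\dots,M_n$.

*Claim 2: $P[R+R'\ge k,\ Y^*\le1]\le Ce^{-\eta k/C}$.*

By stationarity, the word formed by the values of $Y$ on $I_n$ is independent of $\xi$. Condition on this word and reveal the digits of $\xi$ from the top. At each step a fair coin selects one half of $I_j$. In the order $j=n,n-1,\dots,0$, the sequence $M_j$ is a martingale. By Claim 1 with $a=\eta2^{j-1}$, the sequence
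$$Z_j^c:=2^{-j}V^c_{\eta2^j}(I_j)$$
is a submartingale whose expected increase from $j$ to $j-1$ is at least $\eta\, m_j(c)/2$.

Stop all these processes as soon as the average of $|Y_i|$ over $I_j$ exceeds $1$. This never happens on $\{Y^*\le1\}$, so we may discard the words for which it happens at $j=n$. For the other words this average is at most $2$ up to and including the stopping time. By (5), the stopped processes satisfy $|M_j|\le2$, $0\le Z^c_j\le3$ and $|Z_j^c-Z_j^{c'}|\le|c-c'|$ for $c,c'\in[-1,1]$. Lemma 12 in the Appendix now bounds the tail of $\eta R/2$. Lemma 13, applied to $-M$ because the order is reversed, bounds the tail of $R'$.

For $1\le t\le 2^{n-3}$ define $j(t)$ by $4t\le2^{j(t)}<8t$. Call $t$ *covered* if $(0,t]\subseteq I_{j(t)}$. Given $Y$, a time $t$ fails to be covered with probability $(t-1)2^{-j(t)}\le1/4$.

*Claim 3: Suppose $Y^*\le1$ and $(X_t)$ makes $k\ge1$ upcrossings of $[c-\varepsilon,c+\varepsilon]$. Then, given $Y$, we have $5R+R'\ge k/4$ with probability at least $1/3$.*

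Note that $[c-\varepsilon,c+\varepsilon]\subseteq[-1,1]$. The expected number of upcrossings with an uncovered endpoint is at most $k/2$. By Markov's inequality, with probability at least $1/3$ there are at least $k/4$ upcrossings with both endpoints covered. Keep only these, and group their endpoints by the value of $j(\cdot)$.

Let $u_1<\dots<u_q$ be the endpoints in group $j$. They are alternately low ($X_u\le c-\varepsilon$) and high ($X_u\ge c+\varepsilon$), and they exceed $2^j/8$. So the values of $S^c$ on
$$(0,u_1],\ (u_1,u_2],\ \dots,\ (u_{q-1},u_q]$$
alternate in sign and exceed $\varepsilon2^j/8$ in absolute value. These intervals lie in $I_j$. If $q\ge2$, pairing them gives $m_j(c)\ge\lfloor q/2\rfloor\ge q/3$.

Suppose that $q=1$, that $u_1$ is high, and that $M_j<c+\varepsilon/2$. For $c':=c+3\varepsilon/4$ we have
$$S^{c'}((0,u_1])\ge\varepsilon u_1/4>\eta2^{j+1},\qquad S^{c'}(I_j)<-\varepsilon2^j/4 .$$
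Hence $m_j(c')\ge1$. Symmetrically, if $u_1$ is low and $M_j>c-\varepsilon/2$, then $m_j(c-3\varepsilon/4)\ge1$.

These cases account for at most $3R+R+R$ endpoints. Every other endpoint $u$ is alone in its group, and $M_{j(u)}$ is at least $\varepsilon/2$ away from $c$, on the same side as $X_u$. The upcrossings with two such endpoints give upcrossings of $[c-\varepsilon/2,c+\varepsilon/2]$ by $(M_j)$. There are at most $R'$ of those, which proves Claim 3.

Claims 2 and 3 give
$$P[U^*(\varepsilon)\ge k,\ Y^*\le1]\le3P[R+R'\ge k/20,\ Y^*\le1]\le Ce^{-\varepsilon k/C}.$$
For (4), take $k$ intervals counted by $W(\varepsilon)$. With conditional probability at least $1/3$, at least $k/4$ of their right endpoints $t$ are covered. Each such interval lies in $I_{j(t)}$ and is $(c,\eta2^{j(t)+1})$-mixed. So $R\ge k/4$, and Claim 2 applies again. ∎

**Theorem 7 (Upper bound on the uniform rate).** For every integrable stationary process, almost surely
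$$\sup_{c\in\mathbb R}U(c-\varepsilon,c+\varepsilon)=o\Big(\frac{\ln\ln(1/\varepsilon)}{\varepsilon}\Big)\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Let $C_0$ be the constant of Theorem 6. With $\varepsilon=2^{-i}$ and $k=2C_0\lambda2^i\ln i$, that theorem gives the summable bound $C_0i^{-2}$. We apply the Borel–Cantelli lemma for every rational $\lambda$ and use the monotonicity of $U^*$. This gives
$$\limsup_{\varepsilon\to0}U^*(\varepsilon)/r(\varepsilon)\le4C_0Y^*\quad\text{almost surely.}$$

Now decompose $Y$ as in Section 2. By (2), $U^*(\varepsilon)$ is at most $4\|H\|_\infty/\varepsilon$ plus the value of $U^*(\varepsilon/2)$ for $X'$. The first term is $o(r(\varepsilon))$. Applying the last display to $Y'$ bounds the limit superior for $Y$ by $8C_0(Y')^*$. By (1), this tends to $0$ in probability as $\delta\to0$. ∎

By Theorem 4, this rate cannot be lowered, even for binary ergodic streams at the single level $c=\mu$.

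## 6 Sustained Oscillation

The magnitudes in Theorem 4 depend on the stream. We now determine what can be achieved for *all* small magnitudes. In this section $T$ is ergodic.

Call $Y$ a *coboundary* if $Y_t-\mu=G_t-G_{t-1}$ for some real process $G_t=G_0\circ T^t$, not necessarily integrable. In this case let $\nu(a,b)$ be the probability that $G_0\ge b$ and that the most recent earlier value of $G$ outside $(a,b)$ is at most $a$. By the ergodic theorem, $G_1,\dots,G_n$ almost surely makes $(\nu(a,b)+o(1))n$ upcrossings of $[a,b]$. Moreover, $\nu(a,b)>0$ if and only if both $P[G_0\le a]$ and $P[G_0\ge b]$ are positive. Define
$$\Lambda:=\begin{cases}\displaystyle\int_0^\infty\nu(G_0-s,\,G_0+s)\,ds,&\text{if $Y$ is a coboundary,}\\[2mm] 0,&\text{otherwise.}\end{cases}$$

**Theorem 8 (Limit of the upcrossing rate).** As $\varepsilon\to0$, the variable $\varepsilon\,U(\mu-\varepsilon,\mu+\varepsilon)$ converges to $\Lambda$ in $L^1$. Its limit inferior equals $\Lambda$ almost surely.

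*Proof.* Assume $\mu=0$, and abbreviate $U:=U(-\varepsilon,\varepsilon)$ and $U_n:=U_n(-\varepsilon,\varepsilon)$. Define $\Lambda_K$ like $\Lambda$, but with the integral taken over $[0,K]$.

*Claim 1: $\lim_{K\to\infty}\limsup_{\varepsilon\to0}\mathbb E[\varepsilon(U-U_{K/\varepsilon})]=0$.* For $K\ge4\|H\|_\infty$, (2) bounds $U-U_{K/\varepsilon}$ by one plus the number of upcrossings of $[-\varepsilon/2,\varepsilon/2]$ by $X'$. By Theorem 1, the expectation in the claim is then at most $\delta+3\varepsilon/2$.

*Claim 2: If $Y$ is a coboundary, then $\varepsilon U_{K/\varepsilon}\to\Lambda_K$ almost surely.* We have $X_t=(G_t-G_0)/t$. Cut $(0,K/\varepsilon]$ into windows $(ih/\varepsilon,(i+1)h/\varepsilon]$, where $K/h$ is an integer. The number of upcrossings of $X$ within window $i\ge2$ lies between the numbers of upcrossings by $G$, in that window, of the intervals with center $G_0$ and radii $(i+1)h$ and $ih$.

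Let $\psi(s):=\nu(G_0-s,G_0+s)$, a nonincreasing function with values in $[0,1]$. The ergodic theorem holds simultaneously for all intervals with rational endpoints. Comparing with such intervals, we see that all limit points of $\varepsilon$ times the count in window $i$ lie between $h\psi((i+2)h)$ and $h\psi((i-1)h)$. The first two windows contribute at most $2h$ in the limit, and at most $K/h$ upcrossings straddle windows. Letting $h\to0$ proves the claim.

*Claim 3: If $Y$ is not a coboundary, then $\varepsilon U_{K/\varepsilon}\to0$ almost surely.* We first show that for every $b$ the times with $|S_t|\le b$ have density zero. This is a form of the classical dichotomy for cocycles [MS80], and we include the argument.

The map $(\omega,y)\mapsto(T\omega,\,y+Y_1(\omega))$ preserves the product of $P$ and Lebesgue measure. By the ergodic theorem for $\sigma$-finite measures, the averages of the indicator of $\{|y|\le b+1\}$ converge almost everywhere to an invariant integrable function $g\ge0$. Suppose that $g$ does not vanish almost everywhere. Then $\int g(\omega,y)\,dy$ is a positive constant by ergodicity. Let $G_0(\omega)$ be the smallest median of the finite measure $g(\omega,y)\,dy$. Invariance of $g$ gives $G_0\circ T=G_0+Y_1$, a contradiction. So $g=0$, and a typical $y\in[-1,1]$ gives the assertion.

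Every upcrossing contains its own time $t$ with $S_{t-1}<0\le S_t$, and hence with $|S_t|\le|Y_t|$. Therefore, for every $\varepsilon$,
$$U_n\le\#\{t\le n:|S_t|\le b\}+\#\{t\le n:|Y_t|>b\}.$$
The right side is almost surely $(P[|Y_0|>b]+o(1))n$. Letting $b\to\infty$ proves the claim.

Since $\varepsilon U_{K/\varepsilon}\le K$, Claims 2 and 3 also hold in $L^1$. Moreover $\Lambda_K$ increases to $\Lambda$, which is integrable by Theorem 1. Claim 1 now gives convergence in $L^1$. The limit inferior is at least $\Lambda_K$ for every $K$. It is at most $\Lambda$ because a subsequence converges almost surely. ∎

This yields a criterion in the form used by Leike and Hutter.

**Corollary 9 (Sustaining the rate $1/\varepsilon$).** There is an $a>0$ with
$$P\big[U(\mu-\tfrac am,\mu+\tfrac am)\ge m\text{ for all large }m\big]>0$$
if and only if $Y$ is a coboundary and the law of $G_0$ is not carried by two points.

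*Proof.* By Theorem 8 the event holds almost surely on $\{\Lambda>a\}$. Passing to an almost surely convergent subsequence shows that it fails almost surely on $\{\Lambda<a\}$. For a coboundary, $\Lambda>0$ exactly when $G_0$ lies strictly between its essential infimum and supremum. ∎

For example, let $p\in(0,1)$ be irrational and $\omega$ uniform on $[0,1)$. The binary stream $Y_t=\lfloor\omega+tp\rfloor-\lfloor\omega+(t-1)p\rfloor$ is a coboundary with uniformly distributed $G_0$. Its frequencies almost surely sustain a rate of order $1/\varepsilon$.

## 7 Application to the MDL Principle

Consider MDL with two models of equal complexity, $Q_0=\mathrm{Bernoulli}(1/3)$ and $Q_1=\mathrm{Bernoulli}(2/3)$, on a stationary binary source that need not belong to the model class. Let $N(\varepsilon)$ count how often the data go from favoring $Q_0$ to favoring $Q_1$, each time by at least $2\varepsilon$ bits per symbol.

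**Corollary 10 (Rate of model changes).** For every stationary source, $N(\varepsilon)=o(r(\varepsilon))$ almost surely. For every positive $\rho=o(r)$ there is a stationary ergodic source for which $\limsup_{\varepsilon\to0}N(\varepsilon)/\rho(\varepsilon)=\infty$ almost surely.

*Proof.* After $t$ symbols the code length under $Q_0$ exceeds that under $Q_1$ by $t(2X_t-1)$ bits. So $N(\varepsilon)=U(\frac12-\varepsilon,\frac12+\varepsilon)$. Apply Theorems 7 and 4. ∎

## 8 Bounds on Mind Changes

Let $0\le Y_0\le1$ and $0<\alpha<1$. Following [Dav13, LH14], set $t_0:=1$. Let $t_{i+1}$ be the first time after $t_i$ at which $X$ has moved by at least $\alpha$ from $X_{t_i}$, in the direction opposite to the previous move. Let $A(\alpha)$ be the number of completed moves, maximized over the direction of the first one. These moves are the *$\alpha$-alternations*. Overshoots shift the target of later moves, so a bound for a fixed interval does not apply.

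**Theorem 11 (Upper bound on alternations).** For every stationary process with values in $[0,1]$,
$$P[A(\alpha)\ge k]\le Ce^{-\alpha k/C}\qquad\text{and}\qquad\mathbb E[A(\alpha)]\le C/\alpha .$$

*Proof.* For $s<t$ we have $|X_t-X_s|\le(t-s)/t$. Hence $t_i\le(1-\alpha)t_{i+1}$, and the size of the move ending at $t_{i+1}$ lies in $[\alpha,\alpha+1/t_{i+1}]$. The midpoints $c_i:=(X_{t_i}+X_{t_{i+1}})/2$ therefore satisfy $|c_{i+1}-c_i|\le1/(2t_{i+1})$.

Suppose that $k$ moves are completed, and let $c:=c_{k-1}$. Summing a geometric series gives
$$|c_i-c|\le\frac1{2\alpha t_{i+1}}\qquad(i<k). \tag{6}$$

By (6), every move ending after time $2/\alpha^2$ crosses $[c-\alpha/4,c+\alpha/4]$. There are at most $2U^*(\alpha/4)+1$ such moves.

Among the other moves $(s,t]=(t_i,t_{i+1}]$, call one *exceptional* if $s<1/\alpha$, or $t>2s$, or $1/s-1/t>\alpha^2$. The number of exceptional moves is at most
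$$1/\alpha+\log_2(2/\alpha^2)+1/\alpha\le C/\alpha.$$
For a move that is not exceptional, write
$$S^c((s,t])=\big[t(X_t-c_i)-s(X_s-c_i)\big]+(c_i-c)(t-s).$$
The bracket has the sign of the move and absolute value at least $\alpha(s+t)/2$. By (6), the last term has absolute value at most $\frac{s}{2\alpha}(\frac1s-\frac1t)\le\alpha s/2$. So $S^c((s,t])$ has the sign of the move and absolute value at least $\alpha t/2$.

Since $t\le2s$, two consecutive nonexceptional moves $(u,s]$ and $(s,t]$ form a $(c,\alpha t/5)$-mixed interval. Pairing off these earlier moves in order, we obtain
$$A(\alpha)\le2U^*(\alpha/4)+2W(\alpha/5)+C/\alpha .$$
As $Y^*\le1$, Theorem 6 and (4) give the tail bound. Summing over $k$ gives the bound on the expectation. ∎

The order $1/\alpha$ is optimal. On the periodic stream $1010\ldots$, every step up to time $1/(2\alpha)$ is an alternation.

## 9 Conclusion

Upcrossing inequalities have two parameters, the level and the magnitude. For martingales, both can be chosen in hindsight without changing the rate $1/\varepsilon$. For stationary averages this remains true of the level (Theorem 6), and it leads to a bound on mind changes of the same order as for a Bayesian (Theorem 11). Choosing the magnitude in hindsight gains a factor that is always $o(\ln\ln\varepsilon^{-1})$ and admits no better bound (Theorems 7 and 4). For all small magnitudes at once, the rate $1/\varepsilon$ around the mean is the most that an ergodic stream can sustain, and only coboundaries sustain it (Theorem 8).

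We have not determined the best constants in the exponents of Theorems 6 and 11.

## Appendix: Two Martingale Estimates

Let $(\mathcal G_i)_{i=0}^n$ be the filtration generated by independent fair signs $\sigma_1,\dots,\sigma_n$. Both lemmas follow by standard methods.

**Lemma 12 (Supremum of compensators).** For $c\in[-1,1]$ let $Z^c$ be a submartingale with $0\le Z_i^c\le3$, and suppose that $|Z_i^c-Z_i^{c'}|\le|c-c'|$. Let
$$d_i^c:=\mathbb E[Z_{i+1}^c-Z_i^c\mid\mathcal G_i],\qquad L^c:=\sum_{i<n}d_i^c.$$
Then $P[\sup_cL^c\ge u]\le Ce^{-u/C}$.

*Proof.* We use the energy inequality. Suppose $a_i\ge0$ is $\mathcal G_i$-measurable and $\mathbb E[\sum_{l\ge i}a_l\mid\mathcal G_i]\le b$ for all $i$. Successive conditioning gives
$$\mathbb E\Big[\Big(\sum_i a_i\Big)^p\Big]\le p!\ \mathbb E\sum_{i_1\le\dots\le i_p}a_{i_1}\cdots a_{i_p}\le p!\,b^p ,$$
and hence $\mathbb E\exp(\sum_ia_i/(2b))\le2$. In particular $\mathbb E e^{L^0/6}\le2$.

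Fix $c\ne c'$, and let $\delta:=|c-c'|\le2$ and $D_i:=Z_i^c-Z_i^{c'}$. Write
$$D_{i+1}-D_i=d_i^c-d_i^{c'}+q_i\sigma_{i+1}$$
with $q_i$ measurable with respect to $\mathcal G_i$. Since $|D_i|\le\delta$,
$$\mathbb E[D_{i+1}^2-D_i^2\mid\mathcal G_i]\ge q_i^2-2\delta(d_i^c+d_i^{c'}).$$
Summing gives $\mathbb E[\sum_{l\ge i}q_l^2\mid\mathcal G_i]\le\delta^2+12\delta\le14\delta$. So $Q:=\sum_iq_i^2$ satisfies $\mathbb Ee^{Q/(28\delta)}\le2$.

Let $N:=\sum_iq_i\sigma_{i+1}$. The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{2\theta N-2\theta^2Q}\le1$ for every $\theta$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta N}\le\sqrt2$ for $\theta=\pm(56\delta)^{-1/2}$. Since $L^c-L^{c'}=D_n-D_0-N$, it follows that
$$P\big[|L^c-L^{c'}|\ge u\sqrt\delta\,\big]\le Ce^{-u/C}.$$

For each $m\ge0$ apply this, with $u(m+1)$ in place of $u$, to the $2^{m+1}$ pairs of neighbors in $2^{-m}\mathbb Z\cap[-1,1]$. Outside an event of probability at most $Ce^{-u/C}$, all these pairs satisfy $|L^c-L^{c'}|\le u(m+1)2^{-m/2}$. The map $c\mapsto L^c$ is continuous, so summing over $m$ gives $\sup_cL^c\le L^0+Cu$ outside that event. ∎

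**Lemma 13 (Martingale upcrossings at the worst level).** Every $(\mathcal G_i)$-martingale $M$ with $|M_i|\le2$ satisfies $P[U^*(\eta)\ge k]\le Ce^{-\eta k/C}$.

*Proof.* We may assume $\eta\le2$. Using successive exit times of symmetric intervals, embed $M-M_0$ in a Brownian motion before its first visit to $\pm5$. By Theorem 3 there is an absolute constant $C_1$ such that $P[U^*(\eta)\ge m]\le1/2$ for $m:=\lceil C_1/\eta\rceil$, for every such martingale and every $\eta$.

Restart the martingale at the first time its count $U^*(\eta)$ reaches $m$. The total count is at most $m+1$ plus the count of the restarted martingale. By induction, $P[U^*(\eta)\ge l(m+1)]\le2^{-l}$ for all $l\ge0$. Since $m+1\le C/\eta$, the lemma follows. ∎
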